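# Can We Tell When Pure Exploitation Succeeds in Linear RL? Universality and Undecidability for Greedy LSVI

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free reinforcement learning; greedy LSVI; linear Bellman completeness; decoys; undecidability; computational complexity.

## Summary

Work on exploration-free learning seeks a criterion that tells, from the description of an environment, whether a greedy learner will have sublinear regret. We prove that no computable criterion does this for GREEDY-LSVI under linear Bellman completeness. The algorithm can run arbitrary programs, with its visit counts as memory and its Bellman backups as logic. For every computably enumerable set $E$ we build finite MDPs $M_n$ of horizon two that differ in a single reward. For all large $n$, regret on $M_n$ is bounded if $n\in E$ and is at least $0.99K$ over $K$ episodes otherwise. Hence neither decoys nor any other finitely checkable obstruction can identify exactly the instances on which the algorithm fails.

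## Contribution(s)

1. We show that GREEDY-LSVI is Turing complete on finite, well-specified linear MDPs with $H=2$, for every rational ridge parameter and every fixed warm-start size (Theorem 5.3).
   Context: Universality is known for replicator dynamics in games (Andrade et al., 2023). Here a single learner faces a stationary environment, and its memory consists of counts that only increase.
2. We prove that deciding success on deterministic instances is equivalent to the halting problem (Theorem 6.1 and Proposition 6.2). Failure has no complete system of certificates, and successful instances obey no common computable sublinear regret bound (Corollary 6.3).
   Context: Decoys characterize failure for finite classes (Slivkins et al., 2025). Saravanan & Salla (2026) bring decoys to linear RL but give no instance-by-instance criterion for the algorithm.
3. We extend undecidability to arbitrary bounded noise in terminal rewards (Theorem 6.5).
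   Context: The alternatives are success with probability one and failure with probability one.
4. We prove that estimating long-run regret is PSPACE-hard even when the outcome is stable under small perturbations of features, transitions and rewards (Theorem 6.6).
   Context: The geometric decoy condition is in NP on finite instances. Unless NP = PSPACE, no condition in NP is exact even after unstable instances are discarded.

## Abstract

GREEDY-LSVI fits action values by backward ridge regression and always takes an action of largest fitted value. We show that it is undecidable whether its regret on a given finite, linear Bellman-complete MDP is sublinear. This holds at horizon two with deterministic dynamics, with everything fixed except one reward, and under the promise that regret is either bounded or at least $0.99K$. It also holds when every state–action pair is sampled a fixed number of times in advance and, at horizon three, with Bernoulli rewards. On instances whose outcome is stable under perturbation, the problem remains PSPACE-hard. The proof turns states that the learner has stopped visiting into a circuit that reads its visit counts and selects its next action.

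## 1 Introduction

A learner that never explores sometimes finds an optimal policy and sometimes keeps a bad one forever. One would like to know in advance which will happen. *Can the outcome be determined from the environment and the features?*

Saravanan & Salla (2026) study this question for GREEDY-LSVI. They call another environment a *decoy* for a suboptimal policy if it produces the same trajectory law under that policy and makes the policy optimal. They relate decoys to null directions of the on-policy feature covariance and exhibit an instance where a decoy traps the algorithm. They also observe that the algorithm may avoid a decoy that exists (their Proposition S.8.3 and Remark S.8.4). Their dichotomy therefore leaves the outcome open on instances with decoys.

We show that no computable refinement can close this gap. In a finite linear MDP, whether GREEDY-LSVI reaches the optimal policy can depend on whether an arbitrary program halts. The MDPs themselves are easy: in the deterministic ones, trying every trajectory once reveals the optimal policy.

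Two properties of the algorithm stand in the way of such a simulation. Its memory consists of visit counts, which never decrease. Also, the model is well specified, so its errors on frequently played actions tend to zero. We store data in the *order* of the counts and compute with the vanishing errors. The key observation is that a state visited once stays in the regression forever. Its value is recomputed in every episode as a maximum over actions, none of which has to be played. Such a state can read the counts without changing them.

Section 4 defines a model of computation based on order. Section 5 shows that GREEDY-LSVI executes it step by step, and Section 6 derives the consequences for regret.

## 2 Related work

With optimism, linear MDPs and Bellman-complete classes admit $\widetilde O(\sqrt K)$ regret (Jin et al., 2020; Zanette et al., 2020). Greedy methods succeed under diverse contexts or features (Kannan et al., 2018; Bastani et al., 2021; Civitavecchia & Papini, 2025) and in exogenous MDPs (Liang et al., 2026).

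The closest works seek exact conditions. Slivkins et al. (2025) prove that the absence of decoys characterizes success for finite classes, and give a partial characterization for infinite ones. Karajgikar et al. (2026) give a checkable exact condition in partial monitoring. We work with the model and algorithm of Saravanan & Salla (2026), but use none of their theorems.

Other iterative methods are known to perform computation. Examples include recurrent networks (Siegelmann & Sontag, 1995), policy iteration with Dantzig's rule (Fearnley & Savani, 2015), online gradient descent (Chatziafratis et al., 2019) and replicator dynamics (Andrade et al., 2023). Undecidability also arises in planning under partial observation (Madani et al., 2003) and in the learnability of hypothesis classes (Caro, 2021).

We borrow three standard devices: the kernel form of ridge regression, the storage of a register as a difference of two increasing tallies, and the representation of piecewise-linear functions as differences of maxima, as in maxout networks (Goodfellow et al., 2013).

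## 3 Preliminaries and setup

### 3.1 MDPs, features, and regret

An *instance* has a horizon $H$, finite state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, finite action sets, rewards in $[0,1]$ with means $r_h(s,a)$, and features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. Let $X_h$ be the set of state–action pairs at stage $h$. Action sets may depend on the state; padding them with exact copies gives a common action set.

The instance is *linear Bellman complete* if, for all $h$ and $w'$, the function
$$(s,a)\mapsto r_h(s,a)+\mathbb E\Big[\max_{a'}\langle\phi_{h+1}(S',a'),w'\rangle\,\Big|\,s,a\Big]$$
is linear in $\phi_h(s,a)$. The second term is absent at $h=H$. The condition holds automatically at a stage whose feature vectors are linearly independent.

An instance is *deterministic* if its transitions and rewards are. Inputs to decision problems have rational data.

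If $\pi^k$ is the policy played in episode $k$, then $\mathrm{Reg}(K)=\sum_{k\le K}(V_1^\star-V_1^{\pi^k})$. A run *succeeds* if $\mathrm{Reg}(K)=o(K)$ and *fails* if $\liminf_K \mathrm{Reg}(K)/K>0$.

### 3.2 GREEDY-LSVI

Throughout, fix a rational $\lambda>0$ and an integer $n_0\ge0$. The data initially contain $n_0$ independent samples of the reward and next state of each pair. The case $n_0=0$ is Algorithm 1 of Saravanan & Salla (2026).

**Algorithm 1: GREEDY-LSVI.** In each episode:

1. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\widehat w_h=\arg\min_w\sum_{(s,a,R,s')}\big(\langle\phi_h(s,a),w\rangle-R-\widehat V_{h+1}(s')\big)^2+\lambda\|w\|^2,$$
where the sum is over all stage-$h$ data. Set $\widehat V_h(s)=\max_a\langle\phi_h(s,a),\widehat w_h\rangle$.
2. Play an action of largest fitted value at each stage, breaking ties by a fixed order. Add the observations to the data.

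### 3.3 Fitted values as functions of the counts

Fix a stage whose features are linearly independent. Let $\Phi$ have these features as rows, and put $A=\lambda(\Phi\Phi^\top)^{-1}$. Let $N$ be the diagonal matrix of sample counts and $q=\Phi\widehat w$ the vector of fitted values. Let $y_x$ be the average regression target at pair $x$, chosen arbitrarily if $N_x=0$. All norms are Euclidean or operator norms.

**Lemma 3.1 (Count form and stability).** *The fitted values satisfy $(A+N)q=Ny$. If also $(A'+N)q'=Ny'$ and $I\preceq A,A'\preceq\Lambda I$, then*
$$\|q\|\le2\Lambda\|y\|,\qquad \|q'-q\|\le2\Lambda\big(\|y'-y\|+\|A'-A\|\,\|y\|\big).$$

These bounds do not depend on the counts. The next lemma lets us specify the regression through a matrix and recover the features afterwards. For a bound $m$ on the number of pairs per stage, set
$$\nu=\max\{1,n_0\},\qquad \varepsilon=\frac1{100\,m\,\nu\,\lceil1+\lambda\rceil}.$$

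**Lemma 3.2 (Prescribing the regression).** *Let $D$ be diagonal with integer entries in $[0,\nu]$. Let $G$ be symmetric and rational, of the same size at most $m$, with*
$$0<G_{xx}\le\varepsilon,\qquad |G_{xx'}|\le\varepsilon\sqrt{G_{xx}G_{x'x'}}\quad(x\ne x'). \tag{1}$$
*One can compute in polynomial time rational, linearly independent features of norm less than one for which $A=G^{-1}-D$. Moreover, $2I\preceq A\preceq(2/\min_xG_{xx})I$.*

Both lemmas are proved in Appendix A. For these features, Lemma 3.1 reads $q=G\beta$, where $\beta_x=N_xy_x-(N_x-D_x)q_x$. We use three special cases:
$$\beta_x=\begin{cases}N_xy_x&\text{if }N_x=D_x,\\ N_x(y_x-q_x)&\text{if }D_x=0,\\ q_x&\text{if }N_x=0\text{ and }D_x=1.\end{cases} \tag{2}$$

## 4 Token machines

**Definition 4.1 (Token machine).** *A token machine has finitely many tokens $i=1,2,\dots$, with positions $p_i$ starting at $\omega_i\in\{0,\frac12\}$. On input $n\ge1$, an immobile marker is placed at $p_0=n-\frac12$.*

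*The machine has finitely many rules. Each rule consists of a nonempty conjunction of comparisons $p_i<p_{i'}$, where $i\ne i'$ and either index may be $0$, together with an output. The output is a token, $\mathsf{acc}$ or $\mathsf{rej}$. We require that exactly one rule holds at every step of every run.*

*At each step the machine emits the output of that rule. If it is a token, the token moves forward by one. Otherwise nothing moves, so the same output repeats forever, and the machine has accepted or rejected.*

**Lemma 4.2 (Token machines are universal).**

1. *For every computably enumerable $E\subseteq\mathbb N$, some token machine accepts each input $n\in E$ and emits only tokens on each input $n\notin E$.*
2. *For every language $\mathcal L$ in PSPACE, a word $w$ can be converted in polynomial time into a token machine whose rules do not mention the marker. Within $2^{\mathrm{poly}(|w|)}$ steps, it accepts if $w\in\mathcal L$ and rejects otherwise.*

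The proof is in Appendix B.

## 5 GREEDY-LSVI simulates token machines

Each token will be an action, and its position will be read from its count. All token actions have the same true value. A circuit built from abandoned states cancels their ridge shrinkage exactly. It also adds a small positive amount to the fitted value of the action that the machine emits next.

### 5.1 The instance

Fix a token machine and an input $n$. We define a deterministic instance $M_n$ with $H=2$.

**States and actions.** The initial state has three kinds of actions:

- the *starter* $\mathsf{st}$, which is first in the tie-breaking order;
- the *working actions*: one for each token $i$, together with $\mathsf{acc}$ and $\mathsf{rej}$;
- the *wires*: a switch $\mathsf{sw}$, an input wire $\mathsf{in}$, and the *probes*.

The probes are $\mathsf{con}$, one probe $u_i$ per token, and two probes $\rho^+,\rho^-$ per rule $\rho$.

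Each stage-1 action $a$ pays zero and leads to its own state $s_a$. That state has a *plain* action, which we also call $a$. States of probes have additional *readout* actions, one for each affine form listed below.

| Probe | Forms of its readouts |
|---|---|
| $\mathsf{con}$ | $\varepsilon^{-12}$ |
| $u_i$ | $1+z_i$ |
| $\rho^-$ | $1-z_i+z_{i'}$, for each comparison $p_i<p_{i'}$ in $\rho$ |
| $\rho^+$ | the forms of $\rho^-$, and the constant $1$ |

Take $m=|X_2|\ge|X_1|$. This number depends only on the machine, and it determines $\varepsilon$. Put
$$W=\varepsilon^{-40},\qquad g=\varepsilon^8,\qquad L_i=\varepsilon^{-1}+\omega_i .$$
The variables in the forms stand for
$$z_i=\frac1{N_i+L_i}\quad(i\ge1),\qquad z_0=\frac1{n-\frac12+n_0+\varepsilon^{-1}} .$$
Identify the position of token $i$ with $p_i=\omega_i+N_i-n_0$. Then $z_i=1/(p_i+n_0+\varepsilon^{-1})$ for all $i\ge0$, so
$$p_i<p_{i'}\iff z_i>z_{i'}. \tag{3}$$

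**Stage 2.** Pair $x$ pays the reward $c_x/W\in[0,1]$. Multiplying all rewards by $W$ multiplies all fitted values by $W$, so we calculate with the *payoffs* $c_x$. Bars mark stage-2 regression quantities.

| Pair $x$ | $c_x$ | $\bar G_{xx}$ | $\bar D_x$ |
|---|---|---|---|
| $\mathsf{st}$ | $\varepsilon^2$ | $\varepsilon$ | $0$ |
| token $i$ | $1$ | $1/L_i$ | $0$ |
| $\mathsf{acc}$ | $W$ | $4/W$ | $0$ |
| $\mathsf{rej}$ | $W/2$ | $4/W$ | $0$ |
| $\mathsf{sw}$ | $\varepsilon^{-14}/\nu$ | $\varepsilon$ | $\nu$ |
| $\mathsf{in}$ | $\varepsilon^{-2}z_0/\nu$ | $\varepsilon$ | $\nu$ |
| plain action of a probe | $0$ | $\varepsilon$ | $0$ |
| readout | $0$ | $\varepsilon$ | $n_0$ |

Set $\bar G_{\mathsf{st},\mathsf{sw}}=-\varepsilon^{17}$. For each readout $x$, turn its affine form into a linear form by the substitutions
$$1\mapsto\varepsilon^{14}\bar\beta_{\mathsf{sw}},\qquad z_0\mapsto\varepsilon^2\bar\beta_{\mathsf{in}},\qquad z_i\mapsto\frac{\varepsilon^{14}\bar\beta_{\mathsf{sw}}}{L_i}-\frac{\bar\beta_i}{L_i^2}. \tag{4}$$
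For $x'\ne x$, let $\bar G_{xx'}=\bar G_{x'x}$ be the coefficient of $\bar\beta_{x'}$ in the result. All remaining off-diagonal entries vanish. Thus
$$\varepsilon^{14}/2\le\bar G_{x,\mathsf{sw}}\le\varepsilon^2,\qquad|\bar G_{x,\mathsf{in}}|\le\varepsilon^2,\qquad|\bar G_{xi}|\le L_i^{-2},$$
and $\bar G$ satisfies (1).

For $j\in\{\mathsf{acc},\mathsf{rej}\}$, define
$$Y_j(N)=\frac{c_jN}{N+W/4},\qquad b_j=n_0\big(Y_j(n_0)-1\big).$$
The function $Y_j$ is increasing and satisfies $1\le Y_j(N)\le4N$ for $N\ge1$. Hence $0\le b_j\le4n_0^2$.

**Stage 1.** Let $D_a=\nu$ for wires and $D_a=0$ otherwise. The diagonal of $G$ is as follows.

| Action $a$ | $\mathsf{st}$ | working | $\mathsf{sw}$ | $\mathsf{con}$ | other wires |
|---|---|---|---|---|---|
| $G_{aa}$ | $\varepsilon^{18}$ | $g$ | $\varepsilon^{14}$ | $\varepsilon^{13}$ | $\varepsilon$ |

Up to symmetry, the nonzero off-diagonal entries are
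$$\begin{aligned}
G_{\mathsf{st},t}&=\varepsilon^{17}&&\text{for each wire }t,\\
\nu G_{a,\rho^\pm}&=\pm\varepsilon g&&\text{if rule }\rho\text{ has output }a,\\
\nu G_{i,u_i}&=-gL_i^2&&\text{for each token }i,\\
\nu G_{a,\mathsf{con}}&=\varepsilon^{12}\kappa_a&&\text{for each working action }a.
\end{aligned}$$
Here $\kappa_i=1+gL_i+gL_i^2$ for tokens and $\kappa_j=1-gb_j$ for $j\in\{\mathsf{acc},\mathsf{rej}\}$. All $\kappa_a$ lie in $[\frac12,\frac32]$.

The entries in these four rows have magnitude at most $\varepsilon^{17}$, $\varepsilon^9$, $2\varepsilon^6$ and $2\varepsilon^{12}$. The corresponding limits in (1) are at least $\varepsilon^{17}$, $\varepsilon^{11/2}$, $\varepsilon^{11/2}$ and $\varepsilon^{23/2}$. So $G$ satisfies (1).

Lemma 3.2 supplies features for both stages, which we pad with zeros to a common dimension. They are linearly independent, so $M_n$ is linear Bellman complete. At both stages $2I\preceq A\preceq(W/2)I$. The input $n$ affects only the reward of the pair $\mathsf{in}$.

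### 5.2 Fitted values during the computation

Call the counts *ready* if the following conditions hold:

- every wire has stage-1 count $\nu$;
- $\mathsf{sw}$ and $\mathsf{in}$ have stage-2 count $\nu$, and every readout has count $n_0$;
- every working action $a$ has the same count $N_a\ge n_0$ at both stages.

The starter's count is unrestricted. For a rule $\rho$ and a working action $a$, put
$$\mu_\rho=\min_{(p_i<p_{i'})\in\rho}(z_i-z_{i'}),\qquad \sigma_a=\sum_{\rho\text{ with output }a}\max\{\mu_\rho,0\}.$$
By (3), $\sigma_a>0$ exactly when a rule with output $a$ holds. Also $\sigma_a\le m\varepsilon\le1$.

**Lemma 5.1 (The regression evaluates the rules).** *At ready counts, each working action has stage-1 fitted value*
$$q_a=1+\frac{g(\varepsilon\sigma_a+f_a)}{1+gN_a}, \tag{5}$$
*where $f_a\ge0$, and $f_a=0$ if $a$ is a token or $N_a=n_0$. If $Q$ is the largest of these values, every other stage-1 action has fitted value at most $Q/2$.*

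*Proof.* **Stage 2.** By (2), $\bar\beta_x=0$ for every readout, $\bar\beta_{\mathsf{sw}}=\varepsilon^{-14}$, and $\bar\beta_{\mathsf{in}}=\varepsilon^{-2}z_0$. For a token, $\bar q_i=\bar\beta_i/L_i$ and $\bar\beta_i=N_i(1-\bar q_i)$. Therefore
$$\bar q_i=N_iz_i,\qquad \bar\beta_i=N_i(1-\bar q_i)=L_i-L_i^2z_i. \tag{6}$$
The substitutions (4) are thus identities. The fitted value of each readout equals its form, and this value is positive. The plain action of a probe has target zero and no off-diagonal entries, so its fitted value is zero.

The stage-1 target $y_a$ is the largest fitted value at $s_a$. We obtain
$$y_{\mathsf{con}}=\varepsilon^{-12},\quad y_{u_i}=1+z_i,\quad y_{\rho^-}=1-\mu_\rho,\quad y_{\rho^+}=\max\{1,1-\mu_\rho\}.$$
In particular, $y_{\rho^+}-y_{\rho^-}=\max\{\mu_\rho,0\}$. Also $y_i=\bar q_i$ for tokens, and $y_j=Y_j(N_j)$ for $j\in\{\mathsf{acc},\mathsf{rej}\}$.

For the starter, $\bar q_{\mathsf{st}}=\varepsilon\bar\beta_{\mathsf{st}}-\varepsilon^3$ and $\bar\beta_{\mathsf{st}}=N_{\mathsf{st}}(\varepsilon^2-\bar q_{\mathsf{st}})$. So $y_{\mathsf{st}}$ lies between $-\varepsilon^3$ and $\varepsilon^2$, and $0\le\bar\beta_{\mathsf{st}}\le2\varepsilon$. Finally, $y_{\mathsf{sw}}=\varepsilon^{-13}-\varepsilon^{17}\bar\beta_{\mathsf{st}}$ and $y_{\mathsf{in}}=z_0/\varepsilon\le1$. Every wire $t$ therefore satisfies
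$$0\le y_t\le\varepsilon^{-13},\qquad G_{tt}\,y_t\le2\varepsilon. \tag{7}$$

**Working actions at stage 1.** By (2), $\beta_t=\nu y_t$ for wires. For a working action, $q_a=P_a+g\beta_a$, where $P_a=\sum_t\nu G_{at}y_t$ and $\beta_a=N_a(y_a-q_a)$. Hence
$$(1+gN_a)(q_a-1)=P_a-1+gN_a(y_a-1). \tag{8}$$
For a token, (6) gives
$$P_i=\kappa_i-gL_i^2(1+z_i)+\varepsilon g\sigma_i=1+gN_i(1-y_i)+\varepsilon g\sigma_i .$$
The shrinkage terms cancel in (8), which proves (5) with $f_i=0$.

For $j\in\{\mathsf{acc},\mathsf{rej}\}$ we have $P_j=1-gb_j+\varepsilon g\sigma_j$. This gives (5) with $f_j=N_j(Y_j(N_j)-1)-b_j$. That quantity vanishes at $N_j=n_0$. It is nonnegative for larger $N_j$ because $Y_j$ is increasing and $Y_j(1)\ge1$.

**Other actions at stage 1.** Note that $Q\ge1$. We have $q_{\mathsf{st}}=P_{\mathsf{st}}+\varepsilon^{18}\beta_{\mathsf{st}}$, where $P_{\mathsf{st}}=\varepsilon^{17}\nu\sum_ty_t\in[0,\varepsilon^2]$ by (7). By (2), $q_{\mathsf{st}}$ lies between $P_{\mathsf{st}}$ and $y_{\mathsf{st}}$. So $|q_{\mathsf{st}}|\le\varepsilon^2$ and $|\varepsilon^{17}\beta_{\mathsf{st}}|\le2\varepsilon$.

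Now fix a wire $t$. For a token, (5) and (6) give $|\beta_i|\le L_i+\varepsilon\sigma_i\le2/\varepsilon$, so $|G_{ti}\beta_i|\le4\varepsilon^5\le\varepsilon Q$. For $j\in\{\mathsf{acc},\mathsf{rej}\}$, we have $q_j\in[1,Q]$ and $P_j\in[0,2]$, so $|g\beta_j|\le Q$. Since $|G_{tj}|\le\varepsilon g$, this yields $|G_{tj}\beta_j|\le\varepsilon Q$. Summing the terms of $q_t=(G\beta)_t$ and using (7),
$$q_t\le2\nu\varepsilon+2\varepsilon+m\varepsilon Q\le Q/2. \qquad\blacksquare$$

### 5.3 Reaching ready counts from no data

If $n_0\ge1$, the initial counts are ready. If $n_0=0$, the algorithm must visit every wire by its own greedy choices.

**Lemma 5.2 (Start-up).** *Let $n_0=0$ and $n\ge W^3$. Suppose the data consist of $T\ge1$ plays of the starter and one play of each wire outside a set $J\ni\mathsf{sw}$, always followed by the plain action. Call the wires in $J\setminus\{\mathsf{sw}\}$ due; if there are none, call $\mathsf{sw}$ due.*

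*Then the fitted value of every due wire exceeds that of every non-due stage-1 action by at least $\varepsilon^{36}$. At each probe state, the plain action exceeds every readout by at least $\varepsilon^{36}$.*

*Proof.* First replace $c_{\mathsf{in}}$ by zero. By (2), $\bar\beta$ then vanishes except at $\mathsf{st}$ and $\mathsf{sw}$. The third case of (2) gives
$$\bar\beta_{\mathsf{sw}}=\bar q_{\mathsf{sw}}=-\frac{\varepsilon^{17}\bar\beta_{\mathsf{st}}}{1-\varepsilon}.$$
Thus $\bar q_{\mathsf{st}}=C\bar\beta_{\mathsf{st}}$, where $C=\varepsilon+\varepsilon^{34}/(1-\varepsilon)\in[\varepsilon,1]$. It follows that
$$\bar\beta_{\mathsf{st}}=\frac{T\varepsilon^2}{1+TC}\ge\frac{\varepsilon^2}2,\qquad y_{\mathsf{st}}\ge\frac{\varepsilon^3}2 .$$
Each readout $x$ has fitted value $\bar G_{x,\mathsf{sw}}\bar\beta_{\mathsf{sw}}\le-\varepsilon^{33}/4$. The pair $\mathsf{in}$ and the plain actions of probes have fitted value zero. So every wire already played has target zero.

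At stage 1, $\beta$ therefore vanishes on played wires. It also vanishes on working actions, whose counts are zero. Put $B=\varepsilon^{17}\beta_{\mathsf{st}}$. For $t\in J$, (2) gives $\beta_t=q_t=B/(1-G_{tt})$. Hence $q_{\mathsf{st}}=C'\beta_{\mathsf{st}}$, where
$$C'=\varepsilon^{18}+\sum_{t\in J}\frac{\varepsilon^{34}}{1-G_{tt}}\le2\varepsilon^{18}.$$
So $\beta_{\mathsf{st}}=Ty_{\mathsf{st}}/(1+TC')\ge\varepsilon^3/4$ and $B\ge\varepsilon^{20}/4$.

Played wires have fitted value $B$. The starter has at most $2\varepsilon B$, and each working action has at most $4m\varepsilon^6B\le B$. The switch has $B/(1-\varepsilon^{14})$, and every other wire in $J$ has at least $B/(1-\varepsilon^{13})$. Due wires therefore lead by at least $\varepsilon^{14}B\ge\varepsilon^{35}$.

Now restore $c_{\mathsf{in}}\le\varepsilon^{-2}W^{-3}$. Apply Lemma 3.1 at both stages, noting that maximizing within each state does not increase Euclidean distances. No fitted value changes by more than $4W^2c_{\mathsf{in}}\le4\varepsilon^{38}$. Both margins remain at least $\varepsilon^{36}$. ∎

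### 5.4 Main simulation theorem

**Theorem 5.3 (GREEDY-LSVI is universal).** *Let $n\ge W^3$. On $M_n$, GREEDY-LSVI first spends at most $m$ episodes on the starter and the wires. From then on, its sequence of stage-1 actions is exactly the output sequence of the token machine on input $n$.*

*If no rule mentions the marker, then in each episode $k$ of this second phase the chosen action leads all others by at least $\varepsilon^{36}/k^3$, in payoff units.*

*Proof.* If $n_0\ge1$, the first phase is empty. If $n_0=0$, all fitted values are zero in episode 1, so the starter is played. By Lemma 5.2, each wire is then played once and followed by its plain action, with the switch last. The counts are now ready.

Suppose the counts are ready and encode the current positions of the machine. Exactly one rule holds, so $\sigma_a>0$ for its output $a$ and $\sigma_{a'}=0$ for every other working action $a'$. Each such $a'$ also has $f_{a'}=0$. Indeed, it is either a token or a final output that has never been emitted, in which case its count is $n_0$.

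Lemma 5.1 gives $q_a>1=q_{a'}$, and every remaining action has value at most $q_a/2$. The algorithm plays $a$. This increases $N_a$ by one at both stages, so the counts stay ready and encode the next positions.

For the margin, note that in episode $k$ every token satisfies $1/z_i\le2k/\varepsilon$. Positions are multiples of $\frac12$, so a true comparison gives
$$z_i-z_{i'}=z_iz_{i'}(p_{i'}-p_i)\ge\frac{\varepsilon^2}{8k^2}.$$
Since $1+gN_a\le2k$, (5) yields $q_a-1\ge\varepsilon^{11}/(16k^3)\ge\varepsilon^{36}/k^3$. ∎

## 6 Consequences for regret

### 6.1 Undecidability: every enumerable set is a success set

**Theorem 6.1 (Success encodes halting).** *Let $E\subseteq\mathbb N$ be computably enumerable. There are deterministic, linear Bellman-complete instances $M_n$ with $H=2$ that share their states, actions, transitions, features and all rewards but one. The remaining reward is $\alpha/(n+\alpha')$ for fixed positive rationals $\alpha,\alpha'$. For all sufficiently large $n$, GREEDY-LSVI satisfies*
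$$\sup_K\mathrm{Reg}(K)<\infty\quad\text{if }n\in E,\qquad\qquad \mathrm{Reg}(K)\ge0.99K\ \text{ for all }K\quad\text{if }n\notin E .$$

The restriction to enumerable sets is necessary.

**Proposition 6.2 (Matching upper bound).** *On a deterministic, linear Bellman-complete instance, GREEDY-LSVI either has bounded regret or fails. Some procedure halts on exactly those instances where regret is bounded.*

Together, these results show that success on deterministic instances is $\Sigma^0_1$-complete, that is, equivalent to the halting problem.

**Corollary 6.3 (No exact criterion).** *For a suitable fixed family $(M_n)$ as in Theorem 6.1, none of the following exists:*

1. *an algorithm that decides whether GREEDY-LSVI succeeds;*
2. *a decidable relation between instances and finite certificates under which exactly the failing instances have a certificate;*
3. *a computable rational function value $F(M,K)$, defined for all $M$ in the family and all $K$, that is $o(K)$ for every $M$ and bounds $\mathrm{Reg}(K)$ on every successful instance.*

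Item 2 applies to formal proofs as well. In any sound, computably axiomatized theory, some instance in this family fails but cannot be proved to fail.

**Remark 6.4 (Decoys do not distinguish the two cases).** The on-policy covariances, the action differences and the set of optimal policies are the same in all $M_n$. Every suboptimal deterministic policy has a decoy, obtained by setting all rewards off its trajectory to zero. The geometric condition of Saravanan & Salla (2026) therefore gives the same answer throughout the family.

### 6.2 Noise: the outcome remains undecidable

**Theorem 6.5 (Stochastic rewards).** *For every computably enumerable $E$ there is a computable family of feature maps on one fixed deterministic transition structure with $H=3$, for which the following holds. Let the rewards at stages 1 and 2 be zero. Let the terminal rewards have arbitrary laws on $[0,1]$, for example Bernoulli, with means $\langle\phi_3,\theta e_1\rangle$ for some $\theta\in(0,1]$.*

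*These instances are linear Bellman complete. For all sufficiently large $n$:*

- *if $n\in E$, then $\mathbb E[\sup_K\mathrm{Reg}(K)]<\infty$;*
- *if $n\notin E$, then almost surely $\mathrm{Reg}(K)\ge0.99\,\theta K$ for all $K$.*

### 6.3 Hardness on stable instances

The unbounded simulation uses exact equalities. We now show that the problem stays hard when no exact equality matters.

Call an instance $M'$ *$\delta$-close* to a deterministic instance $M$ if it has the same states, actions and tie-breaking order, and each pair satisfies three conditions:

- its feature differs from that in $M$ by at most $\delta$ in norm;
- its next state differs from that in $M$ with probability at most $\delta$;
- its reward $R'$ satisfies $\mathbb E|R'-r|\le\delta$, where $r$ is its reward in $M$.

**Theorem 6.6 (Robust PSPACE-hardness).** *Let $\mathcal L$ be in PSPACE. From a word $w$ one can compute in polynomial time a deterministic instance $M$ with $H=2$ and a rational $\delta\in(0,0.01]$ with the following property. Every $M'$ that is $\delta$-close to $M$ is linear Bellman complete, and with probability at least $0.99$, GREEDY-LSVI on $M'$ satisfies*
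$$\limsup_K\frac{\mathrm{Reg}(K)}K\le\delta\quad\text{if }w\in\mathcal L,\qquad\qquad \mathrm{Reg}(K)\ge\frac K3\ \text{ for all }K\quad\text{if }w\notin\mathcal L .$$
*On $M$ itself, regret is bounded when $w\in\mathcal L$.*

## 7 Discussion and implications

A decoy concerns one policy and the data that this policy generates. The outcome of GREEDY-LSVI also depends on how its fitted values move as data accumulate. Theorem 5.3 shows that this motion can be as complex as any computation, although the regression is well specified at every stage.

The results leave room for sufficient conditions such as feature diversity, and for characterizations of the worst case over all initial data. They exclude an exact computable test for the run that actually takes place. On stable instances, they also exclude any test that consists of guessing a policy and checking ranks or linear inequalities, unless NP = PSPACE.

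The construction has limits. The instances are large and their features are poorly conditioned, although neither quantity depends on $n$ in Theorem 6.1. The noise in Theorem 6.5 enters through one shared parameter, and the radius in Theorem 6.6 is exponentially small. We do not settle the case $H=1$, or the case of independent noise of constant size at every pair.

## 8 Conclusion

GREEDY-LSVI can execute any program inside a finite linear MDP of horizon two. Whether it eventually learns is undecidable, and it remains PSPACE-hard on instances that are stable under perturbation. No finitely checkable obstruction describes exactly when this algorithm fails.

## A Auxiliary lemmas

**Proof of Lemma 3.1.** The normal equations are $\lambda\widehat w=\Phi^\top N(y-q)$. Multiplying by $\Phi$ gives $Aq=N(y-q)$, which is the first claim.

Since $A+N\succeq I$, the matrix $(A+N)^{-1}N=I-(A+N)^{-1}A$ has norm at most $1+\Lambda\le2\Lambda$. This bounds $\|q\|$. The same estimate holds for $A'$. The second bound follows from
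$$(A'+N)(q'-q)=N(y'-y)-(A'-A)q. \qquad\blacksquare$$

**Proof of Lemma 3.2.** Rescale $G$ to have unit diagonal and apply Gershgorin's theorem. Since $m\varepsilon\le\frac12$, we get $\frac12\operatorname{diag}(G)\preceq G\preceq2\varepsilon I$. Hence
$$(2+\lambda)I\preceq\Big(\frac1{2\varepsilon}-\nu\Big)I\preceq G^{-1}-D\preceq\frac2{\min_xG_{xx}}I .$$
The required Gram matrix $\lambda(G^{-1}-D)^{-1}$ is therefore rational and positive definite, with norm less than one.

Gaussian elimination writes it as $\sum_\ell t_\ell v_\ell v_\ell^\top$, with rational vectors $v_\ell$ and positive rationals $t_\ell$. Each $t_\ell=a/b=ab/b^2$ is a sum of polynomially many rational squares: expand $ab$ in binary and write each power of two as a sum of at most two squares. This gives a rational factorization $\Phi\Phi^\top$ in polynomial time. The rows of $\Phi$ are the features. ∎

## B Proof of Lemma 4.2

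**Bits.** A bit $b$ is a pair of tokens $b^\uparrow,b^\downarrow$ starting at $0$ and $\frac12$. Its value is $0$ if $p_{b^\uparrow}<p_{b^\downarrow}$ and $1$ if the reverse holds. We raise a bit of value $0$ by moving $b^\uparrow$, and lower a bit of value $1$ by moving $b^\downarrow$. Thus $p_{b^\uparrow}$ counts the raises so far, and $p_{b^\downarrow}=p_{b^\uparrow}+\frac12$ whenever $b=0$.

**Programs.** A program is a finite list of lines of three types:

- an assignment $b:=e$, with $e\in\{0,1\}$ and one successor line;
- a test $p_{b^\uparrow}<p_{b'^\downarrow}$ or $p_{b^\uparrow}<p_0$, with one successor for each outcome;
- a final line, $\mathsf{acc}$ or $\mathsf{rej}$.

Taking $b'=b$ tests the value of a bit. Every test compares an integer with a half-integer, so its negation is the reversed strict comparison.

Insert two idle assignments to a spare bit into every jump. Then no line succeeds itself, and no two lines succeed each other. Give each line $\ell$ a new control bit $\gamma_\ell$, and use the following rules.

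1. If no control bit is up, raise that of the first line.
2. If only $\gamma_\ell$ is up, $\ell$ is $b:=e$, and $b\ne e$, flip $b$.
3. If only $\gamma_\ell$ is up, and $\ell$ is either a completed assignment or a test with a specified outcome, raise the control bit of the corresponding successor.
4. If only $\gamma_\ell$ and $\gamma_{\ell'}$ are up, where $\ell'$ succeeds $\ell$, lower $\gamma_\ell$.
5. If only $\gamma_\ell$ is up and $\ell$ is final, emit its output.

Each condition is a conjunction of strict comparisons. By induction, exactly one holds at every step, and each non-final line is executed in at most three steps. The machine has size polynomial in that of the program.

**Part 1.** Every computably enumerable set is the halting set of a register machine with increments, zero tests and decrements of positive registers. The input is placed in the first register, and the others start at zero (Shepherdson & Sturgis, 1963; Minsky, 1967).

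Represent a register by two bits $b,b'$, both zero between operations, with value $p_{b^\uparrow}-p_{b'^\uparrow}$. To increment, raise and lower $b$. To decrement, raise and lower $b'$. The register is zero exactly when $p_{b^\uparrow}<p_{b'^\downarrow}$.

The program first increments the first register while $p_{b^\uparrow}<p_0$, which loads $n$. It then runs the register machine and accepts if that machine halts.

**Part 2.** Take a deterministic one-tape Turing machine that decides $\mathcal L$ in polynomial space. Use a constant number of bits per tape cell, and one constant-size block of lines for each combination of control state and head position. Initial assignments write $w$ on the tape. This program has polynomial size, never tests the marker, and finishes in $2^{\mathrm{poly}(|w|)}$ steps. ∎

## C Proofs for the undecidability results

**Proof of Theorem 6.1.** Apply Section 5 to the machine from Lemma 4.2(1), and take $n\ge W^3$. Only the reward $c_{\mathsf{in}}/W$ depends on $n$, and it has the stated form.

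The trajectory through $\mathsf{acc}$ has return $1$, and the one through $\mathsf{rej}$ has return $\frac12$. All others have return at most $\varepsilon^{-14}/W\le0.01$. By Theorem 5.3, if $n\in E$ the algorithm eventually plays only $\mathsf{acc}$. If $n\notin E$, it never plays $\mathsf{acc}$ or $\mathsf{rej}$. ∎

**Proof of Proposition 6.2.** For every pair $x$ at stage $h$, put $y_x=r_h(x)+\widehat V_{h+1}(s')$, where $s'$ is its next state. Bellman completeness gives $y=\Phi_hu$ with $u=\Phi_h^\dagger y$. Comparing the ridge objective at $\widehat w_h$ and at $u$ yields
$$\sum_xN_x(q_x-y_x)^2+\lambda\|\widehat w_h\|^2\le\lambda\|u\|^2 .$$
Thus $\|\widehat w_h\|\le\|u\|\le\|\Phi_h^\dagger\|\,|X_h|\,(1+\|\widehat w_{h+1}\|)$. Backward induction gives a computable number $U$ that bounds $\|u\|$ in all stages and episodes. Consequently, $|q_x-y_x|\le U\sqrt{\lambda/N_x}$.

If all trajectories are optimal, regret is zero. Otherwise, let $\Delta>0$ be the smallest gap of a suboptimal trajectory. Compute $N^\star$ such that $HU\sqrt{\lambda/N^\star}<\Delta/2$.

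Suppose some optimal trajectory has been played $N^\star$ times. Summing the errors along it shows that $\widehat V_1(s_1)>V_1^\star-\Delta/2$ in all later episodes. A suboptimal trajectory that has been played $N^\star$ times cannot then be greedy, since that would give $\widehat V_1(s_1)<V_1^\star-\Delta/2$. So regret is bounded.

If no optimal trajectory is ever played $N^\star$ times, all but finitely many episodes cost at least $\Delta$. The required procedure simulates the algorithm in exact arithmetic until an optimal trajectory has been played $N^\star$ times. ∎

**Proof of Corollary 6.3.** Take $E$ to be the halting set, and keep only the sufficiently large $n$. Item 1 would decide $E$. Item 2 would enumerate its complement, and so would also decide $E$.

For item 3, search for $K$ with $F(M_n,K)<0.99K$ and simulate $K$ episodes. Then $n\in E$ exactly when $\mathrm{Reg}(K)<0.99K$, which again decides $E$. ∎

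**Proof of Theorem 6.5.** Start from $M_n$. Let each stage-2 pair $x$ pay zero and lead to its own stage-3 state. That state has one action, with feature $(c_x/W)e_1$. The terminal mean rewards are linear by assumption, and the features at each earlier stage are linearly independent. So the instance is linear Bellman complete.

In episode $k$, the fitted value at the stage-3 state of $x$ is $v_kc_x/W$, where
$$v_k=\frac{\sum(c_{x'}/W)R}{\lambda+\sum(c_{x'}/W)^2}\ge0 .$$
Both sums run over the terminal samples $(x',R)$ observed so far.

While $v_k=0$, all fitted values vanish and the starter is played. Its terminal reward has positive mean, so $v_k$ becomes positive after a time with finite expectation. It then stays positive.

When $v_k>0$, every fitted value at stages 1 and 2 is $v_k$ times its value in $M_n$ at the same counts. The greedy choices are therefore the same. Lemmas 5.1 and 5.2 allow any number of extra plays of the starter, so the proof of Theorem 5.3 applies from this point on. All expected returns are $\theta$ times those in $M_n$, and both claims follow as in Theorem 6.1. ∎

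## D Proof of Theorem 6.6

Apply Section 5 to the machine from Lemma 4.2(2), with $n=W^3$, and call the result $M$. This takes polynomial time. Theorem 5.3 gives the claim about $M$ itself.

Let $k_0=2^{\mathrm{poly}(|w|)}$ bound the length of the start-up plus the running time, and put $k_1=k_0+W^2$. Let $j\in\{\mathsf{acc},\mathsf{rej}\}$ be the machine's final output. For arbitrary counts at the two stages, the *nominal* values are the fitted values computed from the features, payoffs and transitions of $M$.

**A perturbation bound for all times.** Let $M'$ be $\delta$-close to $M$. At each stage, the two Gram matrices differ by at most $3m\delta$. If $3m\delta/\lambda\le1/W$, the features of $M'$ remain linearly independent, so $M'$ is linear Bellman complete. Moreover,
$$I\preceq A'\preceq WI,\qquad\|A'-A\|\le3mW^2\delta/\lambda .$$

Draw the samples of each pair in advance. Let $\mathcal E$ be the event that, for every pair and every sample size, the average of $|R'-r|$ and the fraction of altered transitions are both at most $\sqrt\delta$.

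For nonnegative i.i.d. variables $Z_i$, Doob's maximal inequality for the reversed martingale of sample means states that
$$\mathbb P\Big(\sup_{\ell\ge1}\frac1\ell\sum_{i\le\ell}Z_i>t\Big)\le\frac{\mathbb EZ_1}t .$$
A union bound over at most $3m$ sequences gives $\mathbb P(\mathcal E)\ge1-3m\sqrt\delta$.

Work on $\mathcal E$, in payoff units. Each average stage-2 target is within $W\sqrt\delta$ of its payoff. Each average stage-1 target differs from its nominal value by at most
$$W\sqrt\delta+\|\bar q'-\bar q\|+2\sqrt\delta\,\|\bar q'\| .$$
Two applications of Lemma 3.1 show that, in every episode, all fitted values are within $C\sqrt\delta$ of the nominal values at the current counts. Here $C$ is a fixed polynomial in $m$ and $W$, with coefficients depending only on $\lambda$.

Choose a rational $\delta=2^{-\mathrm{poly}(|w|)}$ that satisfies $3m\delta/\lambda\le1/W$ and
$$3m\sqrt\delta\le0.01,\qquad (k_1+n_0)\sqrt\delta<1,\qquad 2C\sqrt\delta<\varepsilon^{36}/k_1^3 .$$

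**The first $k_1$ episodes.** By the second inequality, no transition is altered during the warm start or these episodes. By the third, the margins of Lemma 5.2 and Theorem 5.3 exceed the perturbation. If $n_0=0$, the first episode plays the starter in $M'$ as well, because there are no data.

The algorithm therefore completes the start-up, possibly with the wires in another order, and simulates the machine. By episode $k_1$, it has played $j$ at least $W^2$ times at both stages.

**Later episodes.** We show by induction that $j$ is always played. Altered transitions may now increase any stage-2 count. At stage 1, the induction hypothesis ensures that every wire still has count $\nu$ and the other final action has count $n_0$.

Split the nominal stage-1 target vector into its coordinates at $\mathsf{acc},\mathsf{rej}$ and the remainder. The fitted values are linear in this vector, so we treat the two parts separately.

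At stage 2, the pairs $\mathsf{acc}$ and $\mathsf{rej}$ are decoupled from all others. The remaining block has $\|\bar A\|\le4/\varepsilon$ and a payoff vector of norm at most $2\varepsilon^{-14}$. By Lemma 3.1, its fitted values have norm at most $16\varepsilon^{-15}$, whatever the counts. At stage 1 we have $\|A\|\le2\varepsilon^{-18}$. The remainder therefore contributes at most $64\varepsilon^{-33}\le\varepsilon W$ in absolute value to each stage-1 fitted value.

Now keep only the targets of $\mathsf{acc}$ and $\mathsf{rej}$. Both lie in $[0,W]$, and $y_j\ge Y_j(W^2)\ge0.4W$. By (2), $\beta$ vanishes on the wires. Hence the starter has value zero, and each working action has value $gN_ay_a/(1+gN_a)$. This is at least $0.3W$ for $j$, at most $gn_0W\le\varepsilon W$ for the other final action, and zero for tokens. Since $|G_{t,\mathsf{acc}}|,|G_{t,\mathsf{rej}}|\le\varepsilon g$, each wire $t$ has value at most $2\varepsilon W$.

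Adding the two parts, $j$ leads by at least $0.3W-4\varepsilon W\ge W/4$ in nominal value. This exceeds $2C\sqrt\delta$, which completes the induction.

**Regret.** In $M'$, every policy that starts with $\mathsf{acc}$ has value at least $1-2\delta$. Every other policy has value at most $\frac12+3\delta$.

If $w\notin\mathcal L$, the algorithm never plays $\mathsf{acc}$, so each episode costs at least $\frac12-5\delta\ge\frac13$. If $w\in\mathcal L$, it eventually plays the optimal first action forever. It can then lose value only after an altered transition, so each such episode has regret at most $\delta$. ∎
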